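\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\one}{\mathbf{1}}

\title{Derivative-Free Bilevel Optimization with Gaussian Directions:\\
Convergence of the Iterates and Sharp Rates\\ on Lipschitz Semialgebraic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory of linesearch methods for nonsmooth black-box problems describes their limit points, but does not say whether the iterates converge. We answer this question for the bilevel method DFN-LLA of Cesaroni, Liuzzi and Lucidi, run with a vanishing lower-level tolerance and with independent standard Gaussian directions in place of unit ones. Suppose that the reduced objective is Lipschitz continuous and semialgebraic on a box in $\R^n$. Then, almost surely, the sequence of iterates has finite length and converges at a polynomial rate to a Clarke-Jahn stationary point, and the objective values converge as $o(k^{-1/n})$. We assume no convexity, Clarke regularity or genericity, and stationary points need not be isolated. If the limit is a local minimizer with growth of order $p>1$, the distance to it is at most $k^{-1/(n(p-1))+o(1)}$. For $n\ge2$, neither $1/n$ nor $1/(n(p-1))$ can be improved for this method. With deterministic dense directions, the iterates can fail to converge. The proofs rest on a two-point form of the \L ojasiewicz inequality.
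\end{abstract}

\noindent\textbf{Key words.} Bilevel Optimization, Derivative-Free Methods, \L ojasiewicz Inequality

\noindent\textbf{MSC codes.} 90C26, 90C56, 14P10

\section{Introduction}

The subject of this paper is the bilevel problem
\begin{equation}\label{prob}
\min_{x\in X}\ F(x,y(x))\quad\text{s.t.}\quad H(x,y(x))\le0,\qquad
y(x)\in\mathcal R(x)=\arg\min_{y\in\mathcal Z}f(x,y).
\end{equation}
Here $X\subset\R^n$ is a compact box, $H$ has $m$ components, and $y(\cdot)$ is a fixed selection of the follower's optimal responses. The leader has no derivatives and can compute $y(x)$ only up to a tolerance. The reduced objective $x\mapsto F(x,y(x))$ is usually nonsmooth and nonconvex, even when the data are polynomial.

Direct search was applied to bilevel problems with exact responses in \cite{MD}, and with responses of fixed accuracy in \cite{DKRZ,PRSV}. Cesaroni, Liuzzi and Lucidi \cite{CLL} proposed DFN-LLA, which combines the extrapolating linesearch of \cite{FLLR} with a tolerance tied to the step size. They proved that a limit point is Clarke-Jahn stationary if the directions are dense along the corresponding subsequence.

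Guarantees on limit points are the norm in nonsmooth derivative-free optimization; see \cite{AD,FLLR,REQS}. Additional steps can strengthen what is known about each limit point \cite{BAB,GH}. For direct search with extrapolation, \cite{PRS} bounds the expected work needed to reach a Goldstein stationary point. These results leave open whether the run settles at a point, and how fast it does so.

For descent methods that use derivatives, such questions are answered by the \L ojasiewicz inequality \cite{AMA,ABS}. That theory also covers finite-difference methods for smooth functions \cite{KMT}. It requires an angle or relative error condition, which links each step to a gradient or subgradient. A linesearch along a blindly chosen direction satisfies no such condition, since it may move almost along a level set. For smooth functions one expects a fixed fraction of random directions to make up for this. On a nonsmooth ridge, however, the fraction of descent directions can tend to zero. Even for the subgradient method, convergence of the iterates on Lipschitz semialgebraic functions was proved only recently, for steps of order $1/k$ \cite{LS}.

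Our approach is to compare two rare events directly. We show that a small translation maps the directions that produce a step of a given length to directions that produce a proportionate decrease. Gaussian measure changes little under such a translation. This is why we leave the directions unnormalized, which is our only change to DFN-LLA.

Section~\ref{sec:box} treats bound constraints and contains the main results. Section~\ref{sec:gen} adds general inequality constraints. Section~\ref{sec:sharp} gives the lower bounds and a nonconvergent example, and Section~\ref{sec:concl} concludes.

\subsection{Contributions}
The first three items concern Lipschitz semialgebraic problems, Gaussian directions and a lower-level tolerance that tends to zero.
\begin{itemize}
\item Almost surely the iterates have finite length and converge at a polynomial rate to a stationary point. The values converge as $o(k^{-1/n})$ (Theorem~\ref{thm:main}). To our knowledge this is the first \L ojasiewicz-type convergence theorem for a derivative-free linesearch on this class of functions, even with one level and exact values.
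\item At a local minimizer with growth of order $p>1$, the iterates converge at least as fast as $k^{-1/(n(p-1))+o(1)}$ (Theorem~\ref{thm:growth}).
\item For $n\ge2$, the exponents $1/n$ and $1/(n(p-1))$ are the exact worst-case exponents of the method (Theorem~\ref{thm:lower}).
\item The density hypothesis of \cite{CLL} does not imply convergence of the iterates, even on a semialgebraic problem in the plane (Proposition~\ref{prop:circle}).
\item The geometric tool is a two-point \L ojasiewicz inequality for Lipschitz semialgebraic functions (Proposition~\ref{prop:loj}).
\end{itemize}

\subsection{Assumptions}
Let $\tilde y(x,\zeta)$ be the response computed with tolerance $\zeta>0$, and put
\[
\bar F(x)=F(x,y(x)),\qquad P(x,\zeta)=F(x,\tilde y(x,\zeta)).
\]
The next two assumptions are in force throughout. Apart from measurability, the first is taken from \cite{CLL}.

\begin{ass}\label{ass:lip}
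The map $\tilde y$ is Borel measurable and $\|\tilde y(x,\zeta)-y(x)\|\le\zeta$. The function $F$ is Lipschitz in $y$ with constant $L_F>0$, and $\bar F$ is Lipschitz on $X$ with constant $L\ge1$.
\end{ass}

\begin{ass}\label{ass:sa}
The function $\bar F$ is semialgebraic on $X$.
\end{ass}

\begin{remark}\rm
By the Tarski--Seidenberg theorem, Assumption~\ref{ass:sa} holds if $F$, $f$ and $\mathcal Z$ are semialgebraic and $y(x)$ is the unique, an optimistic or a pessimistic response. No structure is required of the errors. We use only the bound $|P(x,\zeta)-\bar F(x)|\le L_F\zeta$.
\end{remark}

\subsection{Notations and definitions}
We write $B_r(x)$ for the closed Euclidean ball, $[z]$ for the projection of $z$ onto $X$, and $D(x)$ for the cone of feasible directions of $X$ at $x$.

\begin{definition}
A point $x^*\in X$ is Clarke-Jahn stationary if, for all $d\in D(x^*)$,
\[
\bar F^\circ(x^*,d)=\limsup_{\substack{x\to x^*,\ \beta\downarrow0\\ x,\ x+\beta d\in X}}\frac{\bar F(x+\beta d)-\bar F(x)}{\beta}\ge0 .
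\]
\end{definition}

Define $\phi(z)=\bar F([z])$. This function is $L$-Lipschitz and semialgebraic on $\R^n$. The set $\Omega$ where it is differentiable is semialgebraic and has full measure. We use the following standard facts; see \cite{BCR,vdD} for the first three and \cite{BDLS} for the last.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic subset of $(0,\infty)$ that accumulates at $0$ contains an interval $(0,t_1)$.
\item[(S2)] A semialgebraic curve $v(t)$ is $C^1$ for small $t>0$. Either it vanishes for all small $t$, or there are $v_0\ne0$ and $a\in\mathbb Q$ with $v(t)=v_0t^a+o(t^a)$ and $t\dot v(t)=av_0t^a+o(t^a)$. In particular, $t\dot v(t)\to0$ if $v$ is bounded.
\item[(S3)] There is an integer $N$ such that every line splits into at most $N$ intervals on which $\phi$ is monotone.
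\item[(S4)] The set $\mathcal V=\{\phi(z):0\in\partial\phi(z)\}$ is finite, where $\partial$ is the Clarke subdifferential.
\end{itemize}
We denote by $\Gamma$ the standard Gaussian measure on $\R^n$ and by $G$ its density. The symbols $\Prob_k$ and $\E_k$ denote conditioning on the history before iteration $k$. The letters $c,C$ stand for positive constants that depend only on the problem and on the input of the algorithm. In almost sure statements, the constants hidden in $O(\cdot)$ may be random.

\section{Bound-Constrained Upper-Level Problem}\label{sec:box}

Here the constraints $H$ are absent, so that \eqref{prob} asks to minimize $\bar F$ on $X$.

\subsection{The linesearch method with Gaussian directions}
At iteration $k$, we say that a step $\beta>0$ \emph{passes along} $d$ if
\[
P([x_k+\beta d],\zeta_k)\le P(x_k,\zeta_k)-\gamma\beta^2 .
\]
Algorithm~\ref{alg} is DFN-LLA with target tolerance zero, without the optional refinement of the new point, and with Gaussian directions.

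\begin{algorithm}[ht]
\caption{DFN-LLA with Gaussian directions}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma>0$, $\theta,\delta\in(0,1)$, $x_0\in X$, $\zeta_0>0$, $\ta_0\ge\zeta_0^{1/3}$.
\For{$k=0,1,\dots$}
\State Draw $d_k$ from $\Gamma$, independently of the past.
\If{$\ta_k$ passes along $d_k$ or along $-d_k$}
\State Let $\tilde d_k$ be the first of $d_k,-d_k$ along which it passes, and set $\alpha_k\gets\ta_k$.
\State \textbf{while} $\alpha_k/\delta$ passes along $\tilde d_k$ \textbf{do} $\alpha_k\gets\alpha_k/\delta$.
\State $x_{k+1}\gets[x_k+\alpha_k\tilde d_k]$, \ $\ta_{k+1}\gets\alpha_k$, \ $\zeta_{k+1}\gets\zeta_k$.
\Else
\State $\alpha_k\gets0$, \ $x_{k+1}\gets x_k$, \ $\ta_{k+1}\gets\theta\ta_k$.
\State $\zeta_{k+1}\gets\min\{\theta\zeta_k,\ta_{k+1}^3\}$ if $\ta_{k+1}^3<\zeta_k$, and $\zeta_{k+1}\gets\zeta_k$ otherwise.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

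Iteration $k$ is \emph{successful} if $\alpha_k>0$. Its trial steps lie in the grid $\mathcal B_k=\{\ta_k\delta^{-j}:j=0,1,\dots\}$, and its true decrease is $\Delta_k=\phi(x_k)-\phi(x_{k+1})$. The first proposition is essentially contained in \cite[Propositions 2--4]{CLL}.

\begin{prop}\label{prop:basic}
For every sequence of directions, $\zeta_k\to0$ and $\ta_k\to0$. Let $k_0$ be the first index with $\zeta_{k_0}\le(\gamma/(4L_F))^3$. For $k\ge k_0$, $\beta\in\mathcal B_k$ and $d\in\R^n$,
\begin{equation}\label{pass}
\phi(x_k+\beta d)\le\phi(x_k)-2\gamma\beta^2\ \Longrightarrow\ \beta\text{ passes along }d\ \Longrightarrow\ \phi(x_k+\beta d)\le\phi(x_k)-\tfrac\gamma2\beta^2 .
\end{equation}
The first $k$ iterations use $O(k)$ lower-level solves.
\end{prop}

\begin{proof}
The updates preserve $\zeta_k\le\ta_k^3$, and each change multiplies $\zeta_k$ by at most $\theta$. Suppose that $\zeta_k=\zeta$ for all large $k$. Then $\ta_k\ge\zeta^{1/3}$, so every late success lowers the bounded function $P(\cdot,\zeta)$ by at least $\gamma\zeta^{2/3}$. There are thus finitely many successes, which forces $\ta_k\to0$, a contradiction. Hence $\zeta_k\to0$.

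For $k\ge k_0$ and $\beta\ge\ta_k$ we have $2L_F\zeta_k\le2L_F\zeta_k^{1/3}\beta^2\le\gamma\beta^2/2$, which gives \eqref{pass}. It follows that $\sum_k\alpha_k^2<\infty$, and $\ta_{k+1}\le\theta\ta_k+\alpha_k$ yields $\ta_k\to0$. Finally, if the step is enlarged $j$ times in the first $k$ iterations, then $\ta_k\ge\ta_0\theta^k\delta^{-j}$. Hence $j=O(k)$.
\end{proof}

The index $k_0$ is a finite stopping time, and our theorems are almost sure asymptotic statements. We may therefore condition on the history before $k_0$ and \emph{assume from now on that $k_0=0$}. Then $\Delta_k\ge\gamma\alpha_k^2/2$ and $\ta_k\le C$ for all $k$.

\begin{prop}\label{prop:crit}
Almost surely, $\lim_k\phi(x_k)\in\mathcal V$, and if $\{x_k\}$ converges then its limit is Clarke-Jahn stationary.
\end{prop}

\begin{proof}
Suppose that, for some $g,r>0$ and $\bar d\in\R^n$,
\begin{equation}\label{ray}
\phi(x_k+\beta\bar d)\le\phi(x_k)-2g\beta\qquad(0\le\beta\le r).
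\end{equation}
If $\|d_k-\bar d\|\le g/L$, then by \eqref{pass} every grid step up to $r'=\min\{r,g/(2\gamma)\}$ passes along $d_k$. Whether or not $\ta_k\le r'$, we get $\ta_{k+1}\ge\theta\delta r'$. For fixed $g$ and $r$ this can happen only finitely often.

Let $J$ be a compact interval disjoint from $\mathcal V$. The set $X\cap\phi^{-1}(J)$ is compact and contains no point with $0\in\partial\phi(x)$. So \eqref{ray} holds whenever $x_k$ lies in this set, with a unit vector $\bar d$ depending on $x_k$ and with $g,r$ depending only on $J$. The conditional probability that $\|d_k-\bar d\|\le g/L$ is a positive constant. By the conditional Borel--Cantelli lemma, almost surely $\phi(x_k)\in J$ only finitely often. Taking all such $J$ with rational endpoints proves the first claim.

If $x_k\to x^*$ and $\bar F^\circ(x^*,\bar d)<0$ for some $\bar d\in D(x^*)$, then \eqref{ray} holds with fixed $g,r$ for all large $k$. Almost surely $\{d_k\}$ visits every nonempty open set infinitely often, so this is impossible.
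\end{proof}

\subsection{A two-point \L ojasiewicz inequality}
The \L ojasiewicz inequality bounds a single gradient from below. We need one vector that controls the gradients at all points of about the same height.

\begin{definition}
Fix $\lambda\in\R$, and let $x\in X$ satisfy $t=\phi(x)-\lambda>0$. A vector $W$ is a \emph{guide} at $x$ if
\begin{equation}\label{guide}
\nabla\phi(z)^\top W+2\|\nabla\phi(z)\|\,\|z-x\|\ge t/2
\end{equation}
for all $z\in\Omega\cap B_1(x)$ with $|\phi(z)-\phi(x)|\le t/4$. Given $Y\subseteq X$, an exponent $b\in(0,1)$ is \emph{admissible} for $(\lambda,Y)$ if there is $t_0>0$ such that every $x\in Y$ with $0<t\le t_0$ has a guide of norm at most $t^b$.
\end{definition}

At $z=x\in\Omega$, admissibility gives the usual inequality $\|\nabla\phi(x)\|\ge t^{1-b}/2$. The proof below follows the curve selection argument for that inequality; compare \cite{K}. Related bounds for Goldstein subgradients, near minimizers with quadratic growth and further structure, appear in \cite{DJ,KL,LP}.

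\begin{prop}\label{prop:loj}
\textup{(i)} For every $\lambda$, some exponent is admissible for $(\lambda,X)$.

\textup{(ii)} Let $\bar x\in X$, $\lambda=\phi(\bar x)$, $p>1$ and $\mu,r>0$. If $\phi(x)-\lambda\ge\mu\|x-\bar x\|^p$ on $Y=X\cap B_r(\bar x)$, then every $b\in(0,1/p)$ is admissible for $(\lambda,Y)$.
\end{prop}

\begin{proof}
Let $x(t)\in X$ be a semialgebraic curve with $\phi(x(t))=\lambda+t$ for small $t>0$. We claim that $W(t)=t\dot x(t)$ is a guide at $x(t)$ for all small $t$.

If not, (S1) provides a semialgebraic curve $z(t)\in\Omega\cap B_1(x(t))$ that violates \eqref{guide} for all small $t$, and for which $\kappa(t)=(\phi(z(t))-\lambda)/t\in[3/4,5/4]$. Put $v=z-x$. Differentiate $\phi(z(t))=\lambda+t\kappa(t)$ and multiply by $t$. Since $t\dot\kappa\to0$,
\[
\nabla\phi(z)^\top(W+t\dot v)=t\kappa+t^2\dot\kappa\ge\tfrac34t-o(t).
\]
Apply (S2) to the bounded curve $v$. If its exponent satisfies $a\le1$, then $\|t\dot v\|\le2\|v\|$ for small $t$. If $a>1$ or $v$ vanishes, then $t\dot v=o(t)$. As $\|\nabla\phi\|\le L$, in both cases the left side of \eqref{guide} is at least $\frac34t-o(t)$. This contradiction proves the claim.

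(i) For $\varepsilon>0$, let $T_\varepsilon$ be the set of $t>0$ for which some $x\in X$ with $\phi(x)=\lambda+t$ has no guide of norm at most $\varepsilon$. Put $\eta(\varepsilon)=\inf(T_\varepsilon\cup\{1\})$. If $\eta(\varepsilon)=0$, then (S1) gives a semialgebraic curve $x(t)$ of such points. This contradicts the claim, because $t\dot x\to0$. So $\eta$ is a positive semialgebraic function. By (S2), there is $b\in(0,1)$ with $\eta(\varepsilon)>\varepsilon^{1/b}$ for small $\varepsilon$. Hence $t\notin T_{t^b}$ for small $t$, as required.

(ii) Admissibility passes to smaller exponents, so we may take $b$ rational. If $b$ is not admissible, (S1) gives a semialgebraic curve $x(t)\in Y$ with $\phi(x(t))=\lambda+t$ and with no guide of norm at most $t^b$. The growth condition gives $\|x(t)-\bar x\|=O(t^{1/p})$. By (S2), $\|t\dot x\|=O(t^{1/p})=o(t^b)$, which contradicts the claim.
\end{proof}

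\subsection{Analysis of one iteration}\label{sec:one}
Let $b$ be admissible for $(\lambda,Y)$. In this subsection $h>0$ is smaller than a suitable deterministic threshold, and
\[
R=\log(1/h),\qquad g=h^{1-b}/8,\qquad \ell=h/(64LR).
\]
We fix the history before iteration $k$, and suppose that
\begin{equation}\label{band}
x=x_k\in Y,\qquad h/2<\phi(x)-\lambda\le h .
\end{equation}

Let $W$ be a guide at $x$ with $\|W\|\le h^b$. Consider $z\in\Omega\cap B_1(x)$ with $|\phi(z)-\phi(x)|\le h/8$. By \eqref{guide}, either $\nabla\phi(z)^\top W\ge h/8$ or $\|\nabla\phi(z)\|\,\|z-x\|>h/16$. The ball $B_{4R\ell}(x)$ has radius $h/(16L)$. Every point of $\Omega$ in it meets the conditions on $z$, and must satisfy the first alternative. In particular $W\ne0$. With $e=-W/\|W\|$, the two alternatives give
\begin{equation}\label{alt}
\nabla\phi(z)^\top e\le-g\qquad\text{or}\qquad\|\nabla\phi(z)\|\,\|z-x\|>h/16 .
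\end{equation}

Let $A$ be an $n\times n$ matrix with orthogonal columns, the first equal to $e$ and the others of norm $g/(2nL)$. We shall translate directions by elements of the thin box
\[
\mathcal K=\{w(s):s\in[0,1]^n\},\qquad w(s)=(e+As)/R .
\]
Its volume is $cR^{-n}g^{n-1}$. Every $w\in\mathcal K$ satisfies $\|w\|\le3/R$, and $\nabla\phi(z)^\top w\le-g/(2R)$ on $\Omega\cap B_{4R\ell}(x)$. Integrating on almost every segment parallel to $w$ and using continuity, we obtain
\begin{equation}\label{shift}
\phi(x+\beta(d+w))\le\phi(x+\beta d)-\frac{g\beta}{2R}\qquad(w\in\mathcal K,\ \|d\|\le2R,\ 0<\beta\le\ell).
\end{equation}
For the same $d$ and $w$ we have $|d^\top w|\le6$, so
\begin{equation}\label{dens}
\exp(-7)\le G(d+w)/G(d)\le\exp(7).
\end{equation}

Inequality \eqref{shift} does not yet guarantee a good decrease. The extrapolation may run past the good trial points and stop at almost the initial height. For $0<\beta\le\ell$, let $Z_\beta$ be the set of $d\in\R^n$ such that
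\begin{equation}\label{sliver}
\tfrac\gamma2\beta'^2\le\phi(x)-\phi(x+\beta'd)<g\beta/R^4\qquad\text{for some }\beta'\in\mathcal B_k,\ \beta'\ge\beta .
\end{equation}
The next lemma shows that this set fills little of each relevant translate of $\mathcal K$.

\begin{lemma}\label{lem:sliver}
If $\|d\|\le2R$ and $0<\beta\le\ell$, then $\operatorname{vol}\{s\in[0,1]^n:d+w(s)\in Z_\beta\}\le CR^{-2}$.
\end{lemma}

\begin{proof}
Since $g\beta/R^4\le h/8$, only steps $\beta'\le\sqrt{h/\gamma}$ can occur in \eqref{sliver}. Fix one of them. Put $z(s)=x+\beta'(d+w(s))$ and $\psi(s)=\phi(z(s))$. Let $U$ be the set of $s\in[0,1]^n$ with $0\le\phi(x)-\psi(s)<g\beta/R^4$.

We have $\|z(s)-x\|\le3R\beta'\le1$, so \eqref{alt} holds at $z(s)$ for almost every $s\in U$. Moreover $\nabla\psi=(\beta'/R)A^\top\nabla\phi(z)$. The first alternative gives $\|\nabla\psi\|\ge g\beta'/R$. The second gives
\[
\|\nabla\psi\|\ge\frac{\beta'}{R}\cdot\frac{g}{2nL}\cdot\frac{h}{48R\beta'}\ge\frac{g\ell}{2nR}.
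\]
On the other hand, $\psi$ maps $U$ into an interval of length $g\beta/R^4$. By (S3) and Fubini's theorem, $\int_U|\partial_i\psi|\le Ng\beta/R^4$ for each $i$. Therefore
\[
\operatorname{vol}(U)\le\frac{2n^2N}{R^3}\cdot\frac{\beta}{\min\{\beta',\ell\}} .
\]
The last factor has sum at most $1/(1-\delta)$ over the grid steps in $[\beta,\ell]$. It is at most $1$ for each of the $O(R)$ grid steps in $(\ell,\sqrt{h/\gamma}]$. Summing over $\beta'$ proves the lemma.
\end{proof}

We can now compare the probability of a step with the probability of a proportionate decrease. Write
\[
\pi_k(\beta)=\Prob_k(\Delta_k\ge g\beta/R^4).
\]

\begin{prop}\label{prop:one}
Suppose that \eqref{band} holds.

\textup{(i)} If $\beta\in\mathcal B_k$ and $\beta\le\ell$, then $\pi_k(\beta)\ge cR^{-n}g^{n-1}$ and $\Prob_k(\alpha_k\ge\beta)\le C\pi_k(\beta)$.

\textup{(ii)} If $\ta_k>\ell$, then $\Prob_k(\alpha_k>0)\le\pi_k(\ell)+CR^{-2}$.
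\end{prop}

\begin{proof}
(i) Let $\mathcal E$ be the set of values of $d_k$ that lead to $\Delta_k\ge g\beta/R^4$, so that $\pi_k(\beta)=\Gamma(\mathcal E)$. Let
\[
\mathcal A=\{d\in B_R(0):\ \phi(x+\beta'd)\le\phi(x)\text{ for all }\beta'\in\mathcal B_k\text{ with }\beta'\le\beta\}.
\]
Take $d\in\mathcal A$ and $w\in\mathcal K$. For small $h$ we have $2\gamma\ell\le g/(2R)$. By \eqref{shift} and \eqref{pass}, every grid step up to $\beta$ passes along $d+w$. So the value $d_k=d+w$ leads to $\tilde d_k=d_k$ and $\alpha_k\ge\beta$, and it belongs to $\mathcal E\cup Z_\beta$. By Lemma~\ref{lem:sliver}, for each $d\in\mathcal A$ at least half of the volume of $d+\mathcal K$ lies in $\mathcal E$.

Since $0\in\mathcal A$, this gives $\Gamma(\mathcal E)\ge c\operatorname{vol}(\mathcal K)$, which is the first assertion. Next, for each $w\in\mathcal K$, \eqref{dens} gives
\[
\Gamma(\mathcal E)=\int G(d+w)\one_{\mathcal E}(d+w)\,\mathrm dd\ge c\int_{\mathcal A}G(d)\one_{\mathcal E}(d+w)\,\mathrm dd .
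\]
Averaging over $w$ yields $\Gamma(\mathcal E)\ge c\,\Gamma(\mathcal A)$. If $\alpha_k\ge\beta$, then $d_k\in\mathcal A$, or $-d_k\in\mathcal A$, or $\|d_k\|>R$. The last event has probability at most $C\exp(-R^2/4)$, which is smaller than $R^{-n}g^{n-1}$ for small $h$. The second assertion follows.

(ii) A success with $\Delta_k<g\ell/R^4$ requires $d_k\in Z_\ell$ or $-d_k\in Z_\ell$. For each $w\in\mathcal K$, \eqref{dens} gives
\[
\Gamma(Z_\ell\cap B_R(0))\le C\int_{B_{2R}(0)}G(d)\one_{Z_\ell}(d+w)\,\mathrm dd .
\]
Average over $w$, apply Lemma~\ref{lem:sliver} and add the Gaussian tail. This gives $\Gamma(Z_\ell)\le CR^{-2}$.
\end{proof}

\subsection{Convergence analysis}
We group the iterations by the size of the gap $\phi(x_k)-\lambda$.

\begin{prop}\label{prop:rate}
Let $Y\subseteq X$ be closed and let $b$ be admissible for $(\lambda,Y)$. Let $\mathcal L$ be the event that $\phi(x_k)\to\lambda$ and $x_k\in Y$ for all large $k$. Almost surely on $\mathcal L$, for every $\varepsilon>0$,
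\[
\phi(x_k)-\lambda=O\big(k^{-\frac1{n(1-b)}+\varepsilon}\big),\qquad
\sum_{j\ge k}\|x_{j+1}-x_j\|=O\big(k^{-\frac b{2n(1-b)}+\varepsilon}\big).
\]
\end{prop}

\begin{proof}
Fix a small $h$ and use the notation of Section~\ref{sec:one}. Let $I_h$ be the block of consecutive iterations that starts at the first $k$ with $\phi(x_k)\le\lambda+h$ and lasts as long as \eqref{band} holds. It may be empty. Whether $k\in I_h$ is determined before $d_k$ is drawn. Since $\phi(x_k)$ is nonincreasing,
\begin{equation}\label{budget}
\sum_{k\in I_h}\min\{\Delta_k,h\}\le2h,\qquad\text{and hence}\qquad
\E\sum_{k\in I_h}\pi_k(\delta\ell)\le\frac{2hR^4}{g\delta\ell}\le\frac{CR^5}{g}.
\end{equation}

\emph{Step 1: the number of long steps.} Let $S$ be the number of $k\in I_h$ with $\alpha_k>\ell$, and $M$ the number with $\ta_k>\ell$. The variable $S$ is bounded, because $\Delta_k\ge\gamma\alpha_k^2/2$. Recall that $\ta_k\le C$ and that each failure multiplies $\ta_k$ by $\theta$. So every index counted by $M$ comes at most $CR$ iterations after the start of $I_h$ or after an index counted by $S$. Thus $M\le CR(1+S)$.

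If $\ta_k\le\ell$, the largest grid step not exceeding $\ell$ is greater than $\delta\ell$. Applying Proposition~\ref{prop:one}(i) to it gives
\begin{equation}\label{small}
\Prob_k(\alpha_k>\ell)\le C\pi_k(\delta\ell),\qquad\pi_k(\delta\ell)\ge cR^{-n}g^{n-1}.
\end{equation}
If $\ta_k>\ell$ we use Proposition~\ref{prop:one}(ii) instead. With \eqref{budget}, we get
\[
\E S\le CR^5/g+CR^{-2}\,\E M\le CR^5/g+CR^{-1}(1+\E S).
\]
For small $h$ it follows that $\E S\le CR^5/g$ and $\E M\le CR^6/g$.

\emph{Step 2: the duration of the block.} By \eqref{budget} and \eqref{small}, the expected number of $k\in I_h$ with $\ta_k\le\ell$ is at most $CR^{n+5}g^{-n}$. Adding $\E M$ gives
\begin{equation}\label{time}
\E|I_h|\le CR^{n+5}h^{-n(1-b)} .
\end{equation}

\emph{Step 3: the sum of the steps.} For $k\in I_h$, Proposition~\ref{prop:one}(i) and the geometric spacing of the grid give
\[
\E_k[\alpha_k\one_{\alpha_k\le\ell}]\le C\sum_{\beta\in\mathcal B_k,\ \beta\le\ell}\beta\,\pi_k(\beta)
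\le C\,\E_k\min\{R^4\Delta_k/g,\ \ell\}\le\frac{CR^4}{g}\,\E_k\min\{\Delta_k,h\}.
\]
By \eqref{budget}, the steps $\alpha_k\le\ell$ have expected sum at most $CR^4h^b$. On $\mathcal L$ we have $\sum_{k\in I_h}\alpha_k^2\le2h/\gamma$. By the Cauchy--Schwarz inequality, the other steps then have sum at most $\sqrt{2hS/\gamma}$. Step~1 and Jensen's inequality give
\begin{equation}\label{length}
\E\Big[\one_{\mathcal L}\sum_{k\in I_h}\alpha_k\Big]\le CR^4h^{b/2}.
\end{equation}

\emph{Step 4: summing over the blocks.} Fix $0<\eta<b/4$ and let $h$ run through the numbers $2^{-i}$. By \eqref{time}, \eqref{length}, Markov's inequality and the Borel--Cantelli lemma, almost surely on $\mathcal L$ all small such $h$ satisfy
\[
|I_h|\le h^{-n(1-b)-\eta},\qquad\sum_{k\in I_h}\alpha_k\le h^{b/2-\eta}.
\]
Also, almost surely $\|d_k\|\le\log k$ for large $k$.

Consider such a run. If $\phi(x_k)=\lambda$ for some $k$, no later iteration succeeds and there is nothing to prove. Otherwise every large $k$ lies in one of the blocks $I_h$, with $h\to0$ as $k\to\infty$. Adding the durations of this block and the earlier ones gives $k=O(h^{-n(1-b)-\eta})$. Hence
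\[
\phi(x_k)-\lambda\le h=O\big(k^{-1/(n(1-b)+\eta)}\big),
\]
and $\|d_k\|=O(\log(1/h))$. The projection is nonexpansive, so $\|x_{j+1}-x_j\|\le\alpha_j\|d_j\|$. Summing over $I_h$ and all later blocks gives $\sum_{j\ge k}\|x_{j+1}-x_j\|=O(h^{b/2-2\eta})$. Letting $\eta$ tend to zero along a sequence completes the proof.
\end{proof}

The two main results follow.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:lip} and \ref{ass:sa}, there is $\kappa>0$, depending only on $\bar F$ and $X$, with the following property. For every input, the iterates of Algorithm~\ref{alg} converge almost surely to a Clarke-Jahn stationary point $x^*$, and
\[
\|x_k-x^*\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|=O(k^{-\kappa}),\qquad
\bar F(x_k)-\bar F(x^*)=O(k^{-1/n-\kappa}).
\]
\end{theorem}

\begin{proof}
By (S4) and Proposition~\ref{prop:loj}(i), one exponent $b$ is admissible for $(\lambda,X)$ for all $\lambda\in\mathcal V$. By Proposition~\ref{prop:crit}, $\phi(x_k)$ tends almost surely to one of these values. Since $1/(n(1-b))=1/n+b/(n(1-b))$, Proposition~\ref{prop:rate} gives both estimates for any $0<\kappa<b/(2n(1-b))$. In particular $\{x_k\}$ converges, and its limit is stationary by Proposition~\ref{prop:crit}.
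\end{proof}

\begin{theorem}\label{thm:growth}
Let Assumptions~\ref{ass:lip} and \ref{ass:sa} hold. Let $\bar x\in X$, $p>1$ and $\mu>0$ be such that $\bar F(x)\ge\bar F(\bar x)+\mu\|x-\bar x\|^p$ for all $x\in X$ near $\bar x$. Almost surely on the event that Algorithm~\ref{alg} converges to $\bar x$, for every $\varepsilon>0$,
\[
\bar F(x_k)-\bar F(\bar x)=O\big(k^{-\frac p{n(p-1)}+\varepsilon}\big),\qquad
\|x_k-\bar x\|=O\big(k^{-\frac1{n(p-1)}+\varepsilon}\big).
\]
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:loj}(ii) and \ref{prop:rate} along a sequence $b\uparrow1/p$. This gives the first estimate, and the growth condition gives the second.
\end{proof}

By Proposition~\ref{prop:basic}, these rates remain valid when $k$ counts lower-level solves. They do not account for the work inside each solve.

\section{Handling of General Inequality Upper-Level Constraints}\label{sec:gen}

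Put $\bar H_i(x)=H_i(x,y(x))$. As in \cite{CLL}, we fix a penalty parameter $\rho>0$ and define
\[
Q_\rho(x)=\bar F(x)+\tfrac1\rho\max\{0,\bar H_1(x),\dots,\bar H_m(x)\}.
\]
Let $P_\rho(x,\zeta)$ be the same expression with $\tilde y(x,\zeta)$ in place of $y(x)$.

\begin{ass}\label{ass:con}
\textup{(i)} Each $H_i$ is Lipschitz in $y$. The functions $\bar F$ and $\bar H_i$ are Lipschitz on $\R^n$, and each $\bar H_i$ is semialgebraic on $X$.

\textup{(ii)} For every $x\in X$ outside the interior of $\{\bar H\le0\}$, some $d\in D(x)$ satisfies $\xi^\top d<0$ for all $\xi\in\partial\bar H_i(x)$ and all $i$ with $\bar H_i(x)\ge0$.
\end{ass}

A feasible point $x$ is \emph{Clarke-KKT stationary} if there are $\lambda_i\ge0$ with $\lambda_i\bar H_i(x)=0$ such that, for each $d\in D(x)$, some $\xi\in\partial\bar F(x)+\sum_i\lambda_i\partial\bar H_i(x)$ has $\xi^\top d\ge0$. Under Assumption~\ref{ass:con} there is $\varrho>0$ such that, for $0<\rho\le\varrho$, every Clarke-Jahn stationary point of $Q_\rho$ on $X$ is Clarke-KKT stationary. This is \cite[Proposition 8]{CLL}, which rests on \cite[Proposition 3.6]{FLLR}.

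\begin{prop}
Let Assumptions~\ref{ass:lip}--\ref{ass:con} hold, let $0<\rho\le\varrho$, and run Algorithm~\ref{alg} with $P_\rho$ in place of $P$. There is $\kappa>0$ such that, almost surely, the iterates converge to a Clarke-KKT stationary point $x^*$ and
\[
\|x_k-x^*\|+\max_i\max\{0,\bar H_i(x_k)\}=O(k^{-\kappa}),\qquad Q_\rho(x_k)-\bar F(x^*)=O(k^{-1/n-\kappa}).
\]
\end{prop}

\begin{proof}
The function $Q_\rho$ is Lipschitz and semialgebraic on $X$, and $|P_\rho(x,\zeta)-Q_\rho(x)|\le C\zeta$. So Theorem~\ref{thm:main} applies to it. The limit is Clarke-KKT stationary, hence feasible. Therefore $Q_\rho(x^*)=\bar F(x^*)$ and $\bar H_i(x_k)\le C\|x_k-x^*\|$.
\end{proof}

\section{Sharpness of the Results}\label{sec:sharp}

Every Lipschitz semialgebraic function $\bar F$ is the reduced objective of a bilevel problem: take $F(x,y)=y$ and $f(x,y)=(y-\bar F(x))^2$. We therefore specify only $\bar F$.

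\subsection{Optimality of the exponents}
The hard instances have a ridge whose curvature is unbounded near the minimizer. Let $n\ge2$, and let $p>1$ and $0<\sigma<\min\{1,p-1\}$ be rational. For $x=(t,z)\in X=[-1,1]\times[-2,2]^{n-1}$, put
\begin{equation}\label{example}
\chi(t)=(|t|^{1+\sigma},0,\dots,0)\in\R^{n-1},\qquad s(x)=\|z-\chi(t)\|,\qquad\bar F(x)=|t|^p+s(x).
\end{equation}
Since $\|x\|\le2|t|+s(x)$, the origin is a minimizer with growth of order $p$.

\begin{theorem}\label{thm:lower}
Apply Algorithm~\ref{alg} to \eqref{example} with any input such that $x_0\ne0$. The responses may be exact or may have any errors allowed by Assumption~\ref{ass:lip}. Almost surely $x_k\to0$ and, for every $0<\nu<n(p-1)-\sigma$,
\[
\limsup_{k\to\infty}k^{1/\nu}\|x_k\|=\infty,\qquad\limsup_{k\to\infty}k^{p/\nu}\bar F(x_k)=\infty .
\]
\end{theorem}

Letting $\sigma\downarrow0$ shows that the exponents in Theorem~\ref{thm:growth} cannot be increased. For irrational $p$, use slightly smaller rational orders. Letting $p\to\infty$ shows that no exponent larger than $1/n$ holds for the values on all problems covered by Theorem~\ref{thm:main}.

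\medskip
\begin{proof}
If $s(x)>0$, the feasible direction $(0,\chi(t)-z)$ has negative Clarke-Jahn derivative. If $s(x)=0$ and $t\ne0$, so does $-t(1,\chi'(t))$. Thus $x_k\to0$ by Theorem~\ref{thm:main}. Only countably many values of $d_k$ lead to the origin, so almost surely $x_k\ne0$ for all $k$.

We work in the set $\{\bar F\le\eta\}$, which the iterates enter and never leave. The number $\eta>0$ will be reduced finitely many times, and the constants do not depend on it. In this set the projection does not affect trial points that pass. Write $x_k=(t_k,z_k)$ and $s_k=s(x_k)$; we omit the index of the current iterate. Fix $q\in(0,1)$ and put
\[
\nu_q=(n-1)(p-1)+q(p-1-\sigma).
\]

\emph{Step 1: the size of a step.} Let $g=p|t|^{p-1}$, $d=(d^t,d^z)$ and $\tau=\beta d^t$. If $\beta$ passes along $d$, convexity of $|t|^p$ gives
\begin{equation}\label{tube}
\|z+\beta d^z-\chi(t+\tau)\|\le s+g|\tau| .
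\end{equation}
Given $d^t$, this confines $d^z$ to a ball of radius $s/\beta+g|d^t|$. Suppose that $\delta\beta$ passes too. Combining \eqref{tube} for the steps $0$, $\delta\beta$ and $\beta$ eliminates $z$ and $d^z$:
\[
c\,\tau^2(|t|+|\tau|)^{\sigma-1}\le\|(1-\delta)\chi(t)+\delta\chi(t+\tau)-\chi(t+\delta\tau)\|\le2s+2g|\tau| .
\]
The left inequality is the strong convexity of $|\cdot|^{1+\sigma}$ between $t$ and $t+\tau$. If also $g|\tau|>s$, then $|\tau|(|t|+|\tau|)^{\sigma-1}\le Cg$. Since $\sigma<p-1$ and $t\ne0$ is small, this excludes $|\tau|\ge|t|$, and so it gives $|\tau|\le C|t|^{p-\sigma}$.

Now condition on $d^t$, and sum over $\beta\in\mathcal B_k$ the quantity $\beta^q$ times the probability that all grid steps up to $\beta$ pass along $d$.
\begin{itemize}
\item If $g|\tau|\le s$, the probability is at most $C\min\{1,s/\beta\}$. These terms sum to at most $Cs^q$.
\item If $g|\tau|>s$, the probability is at most $C(g|d^t|)^{n-1}$. It vanishes unless $\beta=\ta_k$ or $\beta\le C|t|^{p-\sigma}/|d^t|$.
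\end{itemize}
Multiply by $1+|d^t|^q$, integrate over $d^t$ and account for both signs of $d_k$. We obtain
\begin{equation}\label{moment}
\E_k\big[\alpha_k^q+|t_{k+1}-t_k|^q\big]\le C_1\big(s^q+g\,\ta_k^q+|t|^{\nu_q+q}\big).
\end{equation}

\emph{Step 2: attraction to the ridge.} Fix $K\ge1$ with $C_1K^{-q}\le(1-\theta^q)/2$. If $\ta_k\le Ks$, there is a grid step $\beta^*\in[\delta s,Ks]$. Let $d^*=(0,(1+\delta)(\chi(t)-z)/\beta^*)$, which has norm at most $2/\delta$. For $0\le\beta\le\beta^*/\delta$,
\[
\bar F(x+\beta d^*)-\bar F(x)=s\big(|1-(1+\delta)\beta/\beta^*|-1\big).
\]
This is at most $-(1-\delta)\beta/K$ for $\beta\le\beta^*$, and it equals $(1/\delta-1)s$ at $\beta^*/\delta$. Also $s(x+\beta^*d^*)=\delta s$. By \eqref{pass} and Lipschitz continuity, every $d_k$ in a ball of fixed radius around $d^*$ gives $\alpha_k=\beta^*$ and $s_{k+1}\le(1+\delta)s/2$. In every case $s_{k+1}\le s+g|t_{k+1}-t_k|$, by \eqref{tube}. So there is $c_1>0$ with
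\[
\E_ks_{k+1}^q\le(1-c_1\one_{\ta_k\le Ks})s^q+g^q\,\E_k|t_{k+1}-t_k|^q,\qquad
\E_k\ta_{k+1}^q\le\theta^q\ta_k^q+\E_k\alpha_k^q .
\]
Put $V_k=s_k^q+\frac{c_1}{2C_1}\ta_k^q$ and insert \eqref{moment}. If $\ta_k\le Ks$, the term $C_1s^q$ is absorbed by the decrease of $s^q$. Otherwise it is absorbed by the decrease of $\ta_k^q$, by the choice of $K$. Since $g$ is small, we conclude that
\[
\E_kV_{k+1}\le(1-c)V_k+C|t_k|^{\nu_q+q}.
\]
Summing this inequality and using \eqref{moment} again, we find that every bounded stopping time $k'\ge k$ satisfies
\begin{equation}\label{travel}
\E_k|t_{k'}-t_k|^q\le\E_k\sum_{k\le j<k'}|t_{j+1}-t_j|^q\le CV_k+C\,\E_k\sum_{k\le j<k'}|t_j|^{\nu_q+q}.
\end{equation}

\emph{Step 3: slow motion near the ridge.} Call the state \emph{calm} if $s_k+\ta_k\le\varepsilon|t_k|$. In a calm state, let $k'$ be the smaller of $k+\lceil\varepsilon|t_k|^{-\nu_q}\rceil$ and the first $j>k$ with $|t_j-t_k|>|t_k|/2$. By \eqref{travel} and Markov's inequality,
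\[
\Prob_k\big(|t_{k'}-t_k|>|t_k|/2\big)\le C(\varepsilon^q+\varepsilon+|t_k|^{\nu_q}).
\]
Fix $\varepsilon$, and reduce $\eta$, so that this is at most $1/2$. On the complementary event,
\begin{equation}\label{slow}
k'\,|t_{k'}|^{\nu_q}\ge2^{-\nu_q}\varepsilon .
\end{equation}

\emph{Step 4: reaching a calm state.} Consider any state with $h=\bar F(x)\in(0,\eta]$. A trial point that passes lies in $\{s\le h\}$. Conditioning on $d^t$ shows that iteration $k$ succeeds with probability at most $Ch/\ta_k$. These bounds form a geometric series along a run of failures. So, for a large constant $K'$, with probability at least $1/2$ the iterate stays at $x$ until $\ta\le K'h$. Put $B=(K'+1)/\varepsilon$. If $|t|\ge Bh$, the state is then calm.

Otherwise $|t|^p\le h/2$ for small $\eta$, so $s\ge h/2$. Let
\[
\omega=\min\{1/(2K'),\ \delta/(8B)\},\qquad d^*=(1,\ \omega(\chi(t)-z)/s).
\]
The derivatives of $|t|^p$ and $\chi$ tend to zero at the origin. Hence, for small $\eta$, we have $\bar F(x+\beta d^*)\le\bar F(x)-\omega\beta/2$ for $0\le\beta\le s/\omega$. Moreover $\ta\le s/\omega$. Every direction in a ball of fixed radius around $d^*$ therefore has $d^t\ge1/2$ and gives a step of at least $\delta s/\omega\ge4Bh$. The new point $x^+$ satisfies $|t^+|\ge Bh\ge B\bar F(x^+)$. A second run of failures then leads to a calm state. In all cases a calm state is reached with probability at least $c$.

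\emph{Step 5: conclusion.} Let $E_j$ be the event that \eqref{slow} holds at some index $k'\ge j$. By Steps 3 and 4, almost surely $\Prob_k(E_j)\ge c$ for all large $k$. L\'evy's zero--one law gives $\Prob(E_j)=1$. Hence $\limsup_kk|t_k|^{\nu_q}>0$ almost surely. Since $t_k\to0$, we get $\limsup_kk|t_k|^\nu=\infty$ for $\nu<\nu_q$. Let $q\uparrow1$ along a sequence, and use $\|x_k\|\ge|t_k|$ and $\bar F(x_k)\ge|t_k|^p$.
\end{proof}

\subsection{Dense directions do not suffice}
The last example shows that Theorem~\ref{thm:main} cannot be deduced from sufficient decrease and density of the directions.

\begin{prop}\label{prop:circle}
Let $X=[-2,2]^2$, $\bar F(x)=\frac\gamma2\big|\|x\|^2-1\big|$, $P=\bar F$ and $x_0=(5/4,0)$. There is a deterministic sequence of unit directions for which DFN-LLA has the following property. Every point of the unit circle is the limit of a subsequence of iterates along which the directions are dense in the unit circle.
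\end{prop}

\begin{proof}
The iterates stay in the annulus $7/16\le\|x\|^2\le25/16$, and trial points outside $X$ never pass. Let $x$ be an iterate off the unit circle, and let $\varsigma$ be the sign of $\|x\|^2-1$. For a unit vector $d$,
\[
\bar F(x+\beta d)\ge\bar F(x)+\varsigma\gamma(\beta x^\top d+\beta^2/2),
\]
with equality if the right side is nonnegative. A direction $d\perp x$ fails with both signs. So we can make $\ta$ as small as we like without moving.

For small $\ta$, take the counterclockwise unit direction with $\varsigma x^\top d=-(1+\varsigma/2)\ta$. The right side becomes $\bar F(x)-\gamma\beta^2+\gamma(1+\varsigma/2)\beta(\beta-\ta)$. Thus $\ta$ passes and $\ta/\delta$ does not. The iterate turns by an angle of order $\ta$, while $\bar F$ drops by $\gamma\ta^2$. A full turn costs only $O(\ta)$. We can therefore approach any polar angle as closely as we wish without reaching the circle.

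Let $(u_i,v_i)$ be a dense sequence in the product of two unit circles. At stage $i$, move to within angle $1/i$ of $u_i$. Then use a direction within $1/i$ of $v_i$ for which no trial point lies on the circle; only countably many directions are excluded. If $\bar F(x_k)$ had a positive limit, the stages with $v_i$ close to $u_i$ would produce steps bounded away from zero, contrary to Proposition~\ref{prop:basic}. Hence $\|x_k\|\to1$, and the density of $(u_i,v_i)$ gives the conclusion.
\end{proof}

\section{Conclusions}\label{sec:concl}

With Gaussian directions and a vanishing tolerance, DFN-LLA converges almost surely to a single stationary point on every Lipschitz semialgebraic problem over a box. For $n\ge2$, its worst-case exponent for the values is $1/n$ in general, and $p/(n(p-1))$ under growth of order $p>1$. The lower bounds hold with exact responses, so more accurate lower-level solves cannot remove this dependence on the dimension. They concern this method only; methods that use subgradients can be much faster near generic minimizers \cite{DJ}.

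Two questions remain open. Our comparison of probabilities uses the random length of a Gaussian vector, and we have not proved Theorem~\ref{thm:main} for directions uniform on the unit sphere. We also do not know the best exponent for the distance to a limit that is not an isolated minimizer.

\end{document}
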